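\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\bx}{\mathbf{x}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\title{The exact cost of model-free portfolio allocation\\ along fixed partitions}
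\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the pathwise framework of Chiu and Cont, wealth is a limit of discretely traded wealth along a fixed sequence of time partitions. We ask which portfolios of stochastic finance can be recovered when one strategy has to work in every martingale model. For each long-only allocation that is a $C^1$ function of current prices, with any number of assets and any partitions, we determine the optimal error in log wealth with which a path-dependent, long-only, self-financing allocation can track its It\^o wealth in all continuous martingale models at once. The error is infinite unless the allocation is functionally generated. If the generator is $G$, the error is $\ln(G^\sharp/G)$, where $G^\sharp$ is defined by an obstacle problem for concave functions. It vanishes at all initial prices exactly when $G$ is concave. When martingales with jumps are included, the error is finite exactly when $G$ is convex, and buy-and-hold is then optimal.

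As an application, for each $\varepsilon>0$ we construct an allocation that does not depend on the partitions, has holdings of finite variation, and earns at least $e^{-\varepsilon}$ times the wealth of Cover's universal portfolio, almost surely in every continuous semimartingale model. Once martingales with jumps are included, no allocation tracks Cover's portfolio with a finite error.
\end{abstract}

\noindent\textbf{Keywords:} Model-free; generic domain; functionally generated portfolio; universal portfolio; loop erasure; truncated variation.

\tableofcontents
\newpage

\section{Introduction}

F\"ollmer \cite{HF} showed that It\^o's formula holds path by path, once a sequence $\pi$ of time partitions is fixed and the path has a quadratic variation along it. A model-free theory of continuous-time portfolios rests on this fact \cite{SSV,CSW,HS}. Chiu and Cont \cite{CC2,CC3} freed the theory from any particular integral, by defining self-financing strategies on arbitrary \emph{generic} domains of paths. Chiu \cite{Chiu} extended their definition to long-only allocations. He then proved Cover's theorem \cite{TC} on the domain of paths with quadratic variation along $\pi$ and bounded relative jumps.

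The aim of such a theory is a single strategy whose guarantee holds whichever model is true. For one given semimartingale, $\pi$ can be chosen so that almost every path has a quadratic variation. But $\pi$ is fixed before the model is known, and Monroe \cite{IM} found a continuous martingale whose sums of squared increments are unbounded along an increasing sequence of partitions. The domain used for Cover's theorem can therefore miss an arbitrage-free continuous model. The framework leaves much room for a repair, because any generic domain and any path-dependent strategy may be used. This raises a basic question: \emph{how much of classical portfolio theory can be recovered in all models simultaneously?}

In this article we answer the question for benchmarks $\theta(x)$ that are $C^1$ functions of the current prices. Let $\kappa^c(\theta,y)$ be the infimum of the errors in log wealth with which a self-financing allocation, on some generic domain, tracks the It\^o wealth of $\theta$ under all continuous martingales started at $y$. We show in Theorem \ref{thm:main} that $\kappa^c$ is infinite unless $\theta=x\nabla\ln G$ for some function $G$. In that case
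\[
\kappa^c(\theta,y)=\ln\frac{G^\sharp(y)}{G(y)},\qquad
G^\sharp:=\inf\Big\{u\ \Big|\ u\text{ concave},\ u\ge G,\ \frac{\nabla^2u}{u}\preceq\frac{\nabla^2G}{G}\Big\}.
\]
The answer does not depend on $\pi$. In particular, the allocations that can be made model-free at arbitrarily small cost are exactly the concavely generated portfolios of Fernholz \cite{ERF}. Theorem \ref{thm:jump} gives the corresponding error $\kappa^j$ when jumps are allowed, and the roles of concavity and convexity are then reversed. Table \ref{tab} summarises both results.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lcc}
\toprule
\textbf{Benchmark} & \textbf{Continuous martingales} & \textbf{C\`adl\`ag martingales}\\
\midrule
$G$ affine (buy-and-hold) & $0$ & $0$\\
$G$ concave, not affine & $0$ & $\infty$\\
$G$ convex & $\ln(\overline G/G)$ & $\ln(\overline G/G)$\\
any other $G$ & $\ln(G^\sharp/G)$ & $\infty$\\
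not generated & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Optimal tracking error of a $C^1$ allocation. Here $\overline G$ is the least concave majorant of $G$, and $G^\sharp$ may be infinite.}\label{tab}
\end{table}

The upper bound is an explicit meta-algorithm. It trades at a coarse price resolution, and moves its wealth to a finer one when it detects a shortfall. It applies to compact families of generators, and gives a version of Cover's theorem that holds in every continuous semimartingale model and along every $\pi$ (Corollary \ref{cor:cover}). The lower bound rests on the following effect. A martingale can time its moves so that, at a random sampling frequency, it looks like its own loop erasure. A strategy whose sampled wealth converges must then also pay what the benchmark earns on the erased path.

Two restrictions should be kept in mind. The tracking strategies are arbitrary, but the benchmarks in the exact formulae are functions of current prices. Also, the models in the lower bounds have very concentrated volatility. The formulae measure the cost of making no assumption on volatility, and narrower families of models may cost less.

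\subsection{Literature positioning}

\paragraph{Model-free approaches}
The dependence of quadratic variation on the partitions is well known \cite{FV,IM,DOS}. Those results concern sums of squared increments. Our lower bounds cover every long-only strategy whose sampled wealth converges, and they are matched by upper bounds. Partitions that depend on the path, as in \cite{RK,VV,PP,All}, are outside the scope of the lower bounds.

\paragraph{Concave generators}
Pal and Wong \cite{PW} characterised concavely generated portfolios in discrete time as the pseudo-arbitrages. Here the same class arises from convergence and tracking, with no requirement to beat the market. The passage from $G$ to $G^\sharp$ resembles the face-lifting of payoffs under gamma constraints \cite{ST}, although no constraint on gamma is imposed.

\paragraph{Cover's universal portfolios}
In continuous time, Cover's portfolio was studied within a stochastic model by Jamshidian \cite{FJ}, and along given partitions in \cite{CSW,All,Chiu,HS}. Our allocation needs neither a model nor the convergence of squared increments. It uses the play operator and truncated variation as developed by {\L}ochowski \cite{RL} and {\L}ochowski and Mi{\l}o\'s \cite{LM}, and a device from Nash's embedding theorem \cite{JN}. Its transfers of wealth are a variant of the ``portfolio of portfolio'' in \cite{Chiu}. The ranking argument in the lower bound is the bisection familiar from online learning of thresholds \cite{NL}.

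\section{Notations}

There are $d\ge1$ assets, and cash of price $1$. Put $\OO:=(0,\infty)^d$ and $\Delta_d:=\{b\in\R^d_+\mid\sum b_i\le1\}$. Let $D$ be the set of c\`adl\`ag paths $x$ on $[0,\infty)$ with $x(t),x(t-)\in\OO$, where $x(0-):=x(0)$. We write $x_t$ for the path stopped at $t$, and $x_{t-}:=x_t-\Delta x(t)1_{[t,\infty)}$. A \emph{step path} is piecewise constant with finitely many jumps. Products and quotients of vectors are componentwise, and a dot denotes the inner product.

Let $\pi=(\pi_n)$ be finite partitions $0=t_0<t_1<\dots$ whose last points tend to infinity and whose mesh vanishes on compacts. They need not be nested. Put
\[
x^n:=\sum_{t_i\in\pi_n}x(t_{i+1})1_{[t_i,t_{i+1})},\qquad t_n':=\max\{t_i\in\pi_n\mid t_i<t\},
\]
with $\max\emptyset:=0$. The Loewner order is $\preceq$. For a matrix field $\Gamma$ we write $\int\Gamma\,d[x]:=\sum_{i,j}\int\Gamma_{ij}(x)\,d[x_i,x_j]$. Total variation is denoted by $\TV$.

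\section{Foundation}

We first recall the definitions of \cite{CC2,CC3,Chiu} that we need. We then define the tracking error.

\subsection{Self-financing allocations}

\begin{Def}[Generic domain]
A non-empty $\Omega\subset D$ is \emph{generic} if, for each $x\in\Omega$:
\begin{itemize}
\item[(i)] for each $T>0$, $x^n_T\in\Omega$ for all large $n$;
\item[(ii)] for each $t\geq0$, $x_{t-}+v1_{[t,\infty)}\in\Omega$ for all $v$ in a convex neighbourhood of $0$ that contains $\Delta x(t)$.
\end{itemize}
\end{Def}

A \emph{functional} is a function $F(t,x)=F(t,x_t)$ of $t\geq0$ and $x\in\Omega$.

\begin{Def}[Continuous functionals]\label{def:cont}
$F$ is \emph{continuous} if $t\mapsto F(t,x)$ is c\`adl\`ag with left limits $F(t,x_{t-})$, and if, whenever $s_n\to t$,
\begin{align*}
F(s_n,x^n_{s_n-})&\to F(t,x_{t-})\ \text{ if }s_n\le t_n', &F(s_n,x^n_{s_n})&\to F(t,x_{t-})\ \text{ if }s_n<t_n',\\
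F(s_n,x^n_{s_n-})&\to F(t,x_{t})\ \text{ if }s_n> t_n', &F(s_n,x^n_{s_n})&\to F(t,x_{t})\ \text{ if }s_n\ge t_n'.
\end{align*}
$F$ is \emph{regulated} if $F(t,x_{t-})=\widetilde F(t,x_{t-})$ for some continuous $\widetilde F$.
\end{Def}

An \emph{allocation} is a regulated functional $\eta$ with values in $\Delta_d$. We extend it by $0$ outside its domain, and always assume that it is Borel. Put
\begin{equation}\label{eq:prod}
W^n(\eta)(t,x):=\prod_{0<t_i\le t}\Big(1+\eta(t_i,x^n_{t_i-})\cdot\frac{x(t_{i+1})-x(t_i)}{x(t_i)}\Big).
\end{equation}
By the existence theorem of \cite[\S4.1]{Chiu}, $\eta$ is \emph{self-financing} if and only if $W(\eta):=\lim_nW^n(\eta)$ exists on $\Omega$ and is positive and continuous. The reader may take this as the definition. In that case $W(\eta)(t,x^n_t)=W^n(\eta)(t,x)$ whenever $x^n_t\in\Omega$.

\subsection{Models and tracking error}

Let $\PM^j(y)$ be the set of laws of c\`adl\`ag martingales that start at $y$ and stay in some compact subset of $\OO$. Let $\PM^c(y)\subset\PM^j(y)$ consist of the continuous ones. A domain \emph{carries} a law if it contains a Borel set of probability one.

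A \emph{benchmark} is a $C^1$ map $\theta:\OO\to\Delta_d$. With $\phi(x):=\theta(x)/x$, its \emph{It\^o wealth} $\WW(\theta)$ in a semimartingale model is the stochastic exponential of $\int\phi(x(t-))\cdot dx$. We say that $\theta$ is \emph{generated} by $G>0$ if $\phi=\nabla\ln G$. Then $G\in C^2$, and in continuous models It\^o's formula gives
\begin{equation}\label{eq:master}
\WW(\theta)(t)=\frac{G(x(t))}{G(x(0))}\exp\int_0^t\Gamma_G\,d[x],\qquad\Gamma_G:=-\frac{\nabla^2G}{2G}.
\end{equation}
Every positive concave $C^2$ function on $\OO$ generates a benchmark, because its tangent planes have non-negative coefficients.

\begin{Def}[Tracking error]
The error $\kappa^c(\theta,y)\in[0,\infty]$ is the infimum of all $\kappa\ge0$ with the following property. There are a generic domain that carries every $P\in\PM^c(y)$, and a self-financing allocation $\eta$ on it, such that for each such $P$,
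\begin{equation}\label{eq:track}
W(\eta)(t,x)\ge e^{-\kappa}\,\WW(\theta)(t)\quad\text{for all }t\ge0,\quad P\text{-a.s.}
\end{equation}
The error $\kappa^j(\theta,y)$ is defined in the same way with $\PM^j(y)$.
\end{Def}

\section{A tracking algorithm}\label{sec:upper}

In this section we construct the allocations that give the upper bounds. We first isolate a property that implies continuity along every $\pi$. We then assemble the algorithm from functionals with this property.

\subsection{Stable functionals}

Fix $x\in D$ and $n$. For $i\ge1$ let $u_i\in(t_i,t_{i+1}]$ be the time of a largest jump of $x$ in that interval, with $u_i:=t_{i+1}$ if there is none. Put $\varrho_n:=t_1$ on $[0,u_1)$ and $\varrho_n:=t_{i+1}$ on $[u_i,u_{i+1})$, keeping $\varrho_n$ constant after the last $u_i$. The step path $\tilde x^n:=x\circ\varrho_n$ takes the same successive values as $x^n$. Since its jumps are aligned with the large jumps of $x$, we have $\tilde x^n\to x$ locally uniformly.

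\begin{Def}[Stable functionals]
Let $\Omega$ contain all step paths and be closed under $x\mapsto x_{t-}$. A functional $F$ on $\Omega$ is \emph{stable} if:
\begin{itemize}
\item[(S1)] $t\mapsto F(t,x)$ is c\`adl\`ag with left limits $F(t,x_{t-})$;
\item[(S2)] on step paths, $F$ depends only on the sequence of values taken so far;
\item[(S3)] $F(\cdot,\tilde x^n)\to F(\cdot,x)$ locally uniformly, for each $x\in\Omega$ and each $\pi$.
\end{itemize}
A functional on $D$ is \emph{robust} if it satisfies (S2) and is continuous for locally uniform convergence of input and output.
\end{Def}

Robust functionals are stable, since (S1) passes from step paths to their uniform limits. Write $\bx:=(1,x)$. A \emph{fund} is an $\R_+^{d+1}$-valued functional $N$, of locally finite variation in time, with $\bx\cdot dN=0$, whose \emph{value} $N\cdot\bx$ is positive and starts at $1$. Here and in the other Stieltjes integrals of this section, integrands are evaluated at $t$ and not at $t-$.

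\begin{Lem}\label{lem:stable}
Let $N$ be a stable fund with value $V$ on a generic domain containing all step paths. Then $\eta_i:=N_ix_i/V$, $1\le i\le d$, is a self-financing allocation along every $\pi$, and $W(\eta)=V$.
\end{Lem}

\begin{proof}
Let $F$ be stable. By (S2), $F(s,x^n_s)=F(s^+,\tilde x^n)$, where $s^+$ is the first point of $\pi_n$ after $s$. Likewise $F(s,x^n_{s-})=F(s^\circ,\tilde x^n)$, where $s^\circ$ is the first point at or after $s$. In the first line of Definition \ref{def:cont} these points are smaller than $t$ (if $t>0$), and in the second line they are at least $t$. So (S1) and (S3) make $F$ continuous. This applies to $V$ and $\eta$. On step paths, $\bx\cdot dN=0$ gives $\Delta V=N(t-)\cdot\Delta\bx$. Hence $W^n(\eta)(t,x)=V(t,x^n_t)\to V(t,x)$.
\end{proof}

We shall use the following fact about c\`adl\`ag functions. If $f^n\to f$ and $g^n\to g$ uniformly on $[0,T]$, and $\sup_n\TV(g^n)<\infty$, then
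\begin{equation}\label{eq:stieltjes}
\textstyle\int_0^\cdot f^n\,dg^n\to\int_0^\cdot f\,dg\quad\text{uniformly on }[0,T].
\end{equation}
This is immediate when $f$ is a step function, and follows in general by uniform approximation.

\subsection{Building blocks}

For a real c\`adl\`ag path $z$ and $c>0$, the \emph{truncated variation} is
\[
\TV^c(z;s,t):=\sup_{s\le s_0<\dots<s_p\le t}\ \sum_{i=1}^p\big(|z(s_i)-z(s_{i-1})|-c\big)^+ .
\]
A c\`adl\`ag path has finitely many oscillations of size $c/2$ on $[0,T]$. So $\TV^c$ is finite, and it is continuous in $z$ for the uniform norm, uniformly in $s\le t\le T$. Appending a jump raises it by at most the size of the jump. Splitting one increment at $s$ shows that
\begin{equation}\label{eq:add}
0\le\TV^c(z;0,t)-\TV^c(z;0,s)-\TV^c(z;s,t)\le c.
\end{equation}

The \emph{play operator} $P_rz$ starts at $z(0)$. On step paths, $P_rz(t)$ is the point of $[z(t)-r,z(t)+r]$ nearest to $P_rz(t-)$. This map is non-expansive in the uniform norm, so it extends to c\`adl\`ag paths. For continuous $z$, it moves only when $|z-P_rz|=r$, and then towards $z$. By \cite[\S1, \S3.1]{RL},
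\begin{equation}\label{eq:play}
\TV^{2r}(z;0,t)\le\TV(P_rz;0,t)\le\TV^{2r}(z;0,t)+r.
\end{equation}

The next lemma is a quantitative form of the limit $c\,\TV^c\to[Y]$ of \cite{LM}.

\begin{Lem}\label{lem:tv}
Let $Y$ be a continuous semimartingale and $R:=Y-P_{c/2}Y$. Then $|R|\le c/2$ and
\[
\sup_{s\le t\le T}\big|c\,\TV^c(Y;s,t)-([Y]_t-[Y]_s)\big|\le4\sup_{t\le T}\Big|\int_0^tR\,dY\Big|+3c^2.
\]
\end{Lem}

\begin{proof}
It\^o's formula gives $R_t^2=2\int_0^tR\,dY-c\,\TV(P_{c/2}Y;0,t)+[Y]_t$. Now apply \eqref{eq:play} and \eqref{eq:add}.
\end{proof}

\begin{Lem}[Rebalancing with finite turnover]\label{lem:fund}
Let $u>0$ be smooth and concave on $\OO$, let $K\subset\OO$ be compact, and let $\alpha>0$. There is a robust fund whose weights are within $\alpha$ of $x\nabla\ln u(x)$ whenever the current price $x$ lies in $K$.
\end{Lem}

\begin{proof}
Let $p_i:=\exp P_r(\ln x_i)$ and $g:=(u(p)-p\cdot\nabla u(p),\nabla u(p))\in\R_+^{d+1}$. Then $g\cdot\bx\ge u(x)>0$. Put
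\[
H(t):=-\int_{(0,t]}\frac{\bx\cdot dg}{g\cdot\bx},\qquad
\gamma(t):=\frac{e^{H(t)}}{g(0)\cdot\bx(0)}\prod_{0<s\le t}(1+\Delta H(s))e^{-\Delta H(s)}.
\]
The factors $1+\Delta H=g(s-)\cdot\bx(s)/g(s)\cdot\bx(s)$ are locally bounded away from $0$. Since $d\gamma=\gamma(s-)\,dH$, the holdings $N:=\gamma g$ satisfy $\bx\cdot dN=0$.

Along a uniformly convergent sequence of price paths, $\TV(g)$ and $\TV(H)$ stay bounded by \eqref{eq:play}. So $H$ converges by \eqref{eq:stieltjes}. The product also converges, because the logarithms of its factors are quadratic in $\Delta H$. Thus $N$ is robust. Its weights $x\nabla u(p)/(g\cdot\bx)$ have the required accuracy when $r$ is small.
\end{proof}

\begin{Lem}[Nash's twist]\label{lem:nash}
Let $\Gamma\succeq0$ be continuous on $\OO$, let $K\subset\OO$ be compact, and let $\alpha>0$. There is a finite family $\mathcal F\subset C_c^\infty(\OO)$ with
$-\alpha I\preceq\sum_{f\in\mathcal F}\nabla f\nabla f'-\Gamma\preceq\alpha I$ on $K$.
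\end{Lem}

\begin{proof}
Take $\psi_l\in C_c^\infty(\OO)$ with small supports and $\sum\psi_l^2=1$ on $K$. Write the value of $\Gamma$ at one point of each support as a sum of matrices $vv'$. For each pair $(\psi_l,v)$ use the functions $\nu^{-1}\psi_l\cos(\nu v\cdot x)$ and $\nu^{-1}\psi_l\sin(\nu v\cdot x)$. Together they contribute $\psi_l^2vv'+\nu^{-2}\nabla\psi_l\nabla\psi_l'$. Take $\nu$ large.
\end{proof}

\subsection{The algorithm}

\begin{Thm}[Tracking algorithm]\label{thm:upper}
Let $\mu$ be a probability measure on a compact metric space $\B$. For $b\in\B$ let $u^b>0$ be concave on $\OO$, and let $\Gamma^b$ be a symmetric matrix field. Assume that $u^b(x)$ and $\Gamma^b(x)$ are jointly continuous in $(b,x)$, and that
\begin{equation}\label{eq:super}
\nabla^2u^b+2u^b\,\Gamma^b\preceq0\quad\text{in the sense of distributions.}
\end{equation}
For each $\varepsilon>0$ there are a domain $\Omega$ and an allocation $\eta$, both independent of $\pi$, such that:
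\begin{itemize}
\item[(i)] along every $\pi$, $\Omega$ is generic and $\eta$ is self-financing, with the same wealth $W(\eta)$;
\item[(ii)] the holdings of $\eta$ have locally finite variation on every path of $\Omega$;
\item[(iii)] $\Omega$ carries the law of every continuous $\OO$-valued semimartingale, and under each such law, almost surely for all $t$,
\[
W(\eta)(t,x)\ge e^{-\varepsilon}\int_\B\frac{u^b(x(t))}{u^b(x(0))}\exp\Big(\int_0^t\Gamma^b\,d[x]\Big)\mu(db).
\]
\end{itemize}
\end{Thm}

\begin{proof}
We may assume $\varepsilon\le1$. Put $\delta_k:=2^{-k-2}\varepsilon$ and $K_k:=[2^{-k},2^k]^d$.

\emph{Step 1: the ingredients of stage $k\geq1$.}
Let $\rho$ be a smooth probability density concentrated near $(1,\dots,1)$. The function $\tilde u(x):=\int u^b(zx)\rho(z)\,dz$ is smooth, positive and concave. By \eqref{eq:super},
\[
\nabla^2\tilde u(x)\preceq-2\int u^b(zx)\operatorname{diag}(z)\Gamma^b(zx)\operatorname{diag}(z)\rho(z)\,dz .
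\]
If $\rho$ is concentrated enough, then on $K_k$ we have $|\ln\tilde u-\ln u^b|<\delta_k^2$ and $\Gamma_{\tilde u}\succ\Gamma^b-\delta_k^2I$. These strict inequalities persist for nearby $b$.

By compactness, $\B$ has a finite Borel partition $(\B_j)_{j\in J_k}$ such that a single function $u_j$ of this kind serves all $b\in\B_j$. Lemma \ref{lem:nash}, applied to $\Gamma_{u_j}+2\delta_k^2I$, gives a family $\mathcal F_j$. For $b\in\B_j$ we then have, on $K_k$,
\begin{equation}\label{eq:sandwich}
|\ln u_j-\ln u^b|\le\delta_k^2,\qquad
\Gamma^b\preceq\sum_{f\in\mathcal F_j}\nabla f\nabla f'\preceq\Gamma_{u_j}+3\delta_k^2I .
\end{equation}
Let $N_j$ be the fund of Lemma \ref{lem:fund} for $u_j$, $K_k$ and $\alpha=\delta_k^2/|J_k|$, and let $W_j$ be its value.

Call $c$ \emph{dyadic} if it is a negative power of $2$. Choose a dyadic $c_k$ with
\[
c_k\sum_{j\in J_k}\sum_{f\in\mathcal F_j}(1+\|f\|_{C^2})\le\delta_k^2.
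\]
Choose a continuous $\zeta_k\ge0$ that equals $0$ on $K_{k-1}$ and $2\delta_k$ outside $K_k$. Define an upper estimate of variance, and a measure of shortfall, by
\begin{align*}
Q_j(s,t)&:=\sup_{c\le c_k\text{ dyadic}}\ \sum_{f\in\mathcal F_j}c\,\TV^c(f(x);s,t),\\
D_k(T)&:=\sup_{t\le T}\zeta_k(x(t))+\max_{j\in J_k}\sup_{s\le t\le T}\Big(Q_j(s,t)+\ln\frac{u_j(x(t))}{u_j(x(s))}-\ln\frac{W_j(t)}{W_j(s)}\Big).
\end{align*}

\emph{Step 2: the domain.}
Let $\Omega$ consist of the $x\in D$ such that:
\begin{itemize}
\item[(a)] for each of the countably many functions $f$ above, $c\,\TV^c(f(x);0,\cdot)$ converges locally uniformly to a limit $q_f$ as dyadic $c\downarrow0$;
\item[(b)] $D_k(T)/\delta_k\to0$ for every $T$.
\end{itemize}
Constant paths belong to $\Omega$, and so does $x_{t-}$ if $x\in\Omega$. Now append to $x_{t-}$ any jump $v$ with $z+v\in\OO$, where $z:=x(t-)$. Condition (a) is preserved, and $Q_j$ grows by at most $2\delta_k^2$. By concavity,
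\[
\ln\frac{u_j(z+v)}{u_j(z)}\le\ln\big(1+\nabla\ln u_j(z)\cdot v\big).
\]
For large $k$, the right side differs from the jump of $\ln W_j$ by $O(\delta_k^2)$, uniformly in $j$. So (b) is preserved too. Hence $\Omega$ contains all step paths and is generic for every $\pi$.

Let $x$ be a continuous semimartingale. By stopping, we may assume that it stays in a compact set, and that its bracket and the variation of its drift are bounded. The constants $C$ below depend only on these bounds. Apply Lemma \ref{lem:tv} and the Burkholder--Davis--Gundy (BDG) inequality, and sum over dyadic $c\le c_k$. This gives (a) with $q_f=[f(x)]$, and
\[
\E\max_{j\in J_k}\sup_{s\le t\le T}\Big|Q_j(s,t)-\sum_{f\in\mathcal F_j}\int_s^t\nabla f\nabla f'\,d[x]\Big|\le C\delta_k^2 .
\]
Integration by parts shows that $dW_j=N_j\cdot d\bx$. So for large $k$, the BDG inequality and \eqref{eq:master} give
\[
\E\max_{j\in J_k}\sup_{t\le T}\Big|\ln W_j(t)-\ln\frac{u_j(x(t))}{u_j(x(0))}-\int_0^t\Gamma_{u_j}\,d[x]\Big|\le C\delta_k^2 .
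\]
With \eqref{eq:sandwich}, we obtain $\E D_k(T)\le C\delta_k^2$ for large $k$. Thus $\sum_kD_k(T)/\delta_k<\infty$ almost surely, and $\Omega$ carries the law of $x$.

\emph{Step 3: $D_k$ is stable on $\Omega$.}
If the supremum in $Q_j$ is restricted to finitely many $c$, then $D_k$ is robust. By (a) and \eqref{eq:add}, these restricted versions converge locally uniformly on each $x\in\Omega$. This gives (S1) and (S2). It also gives the lower bound needed for (S3).

For the upper bound, note that sampling cannot increase truncated variation:
\[
\TV^c(f(\tilde x^n);s,t)\le\TV^c(f(x);\varrho_n(s),\varrho_n(t)).
\]
Each $q_f$ is continuous, since $c\,\TV^c(f(x);0,\cdot)$ has jumps of size $O(c)$. Fix $\alpha>0$ and $T$. For all small $c$ and all large $n$, uniformly in $s\le t\le T$, it follows that
\[
\sum_{f\in\mathcal F_j}c\,\TV^c(f(\tilde x^n);s,t)\le\sum_{f\in\mathcal F_j}\big(q_f(t)-q_f(s)\big)+\alpha\le Q_j(s,t)+\alpha,
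\]
where $Q_j$ is evaluated on $x$. The finitely many remaining terms converge by robustness. So $Q_j$ converges locally uniformly along $\tilde x^n$, and (S3) follows.

\emph{Step 4: the allocation.}
Put $\chi_k:=\min\{1,(2-D_k/\delta_k)^+\}$, with $\chi_k(0-):=1$. It is stable and non-increasing in time. Fix $b$, and write $N_k,W_k$ for the stage-$k$ fund and value whose cell contains $b$. Define funds $M_k$ with values $V_k$ by
\begin{equation}\label{eq:cascade}
M_k:=\chi_kN_k+h_kM_{k+1},\qquad h_k(t):=\int_{[0,t]}\frac{W_k}{V_{k+1}}\,d(1-\chi_k).
\end{equation}
In words, the holdings of $N_k$ are sold as $\chi_k$ falls, and the proceeds are invested in $M_{k+1}$.

Given $x\in\Omega$ and $T$, condition (b) yields $k_0$ with $D_k(T)<\delta_k$ for all $k\ge k_0$. On $[0,T]$ we put $M_k:=N_k$ for these $k$, and solve \eqref{eq:cascade} backwards. The product rule gives $\bx\cdot dM_k=0$, so each $M_k$ is a fund. By Step 3, $\chi_{k_0}\equiv1$ on $[0,T]$ also along $\tilde x^n$ for large $n$. Backward induction and \eqref{eq:stieltjes} then show that $M_1$ is stable.

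On $[0,T]$, along $x$ and along these $\tilde x^n$, the fund $M_1$ depends on $b$ only through its cells at stages $1,\dots,k_0$. Hence $\int M_1\,\mu(db)$ is locally a finite mixture, and it is a stable fund. Lemma \ref{lem:stable} provides $\eta$, and proves (i) and (ii).

\emph{Step 5: the guarantee.}
Take a continuous path $x\in\Omega$ with $q_f=\int\nabla f\nabla f'\,d[x]$ for all $f$. Put $\Phi(t):=\ln u^b(x(t))+\int_0^t\Gamma^b\,d[x]$. If $D_k(t)<2\delta_k$, then $x$ stays in $K_k$ up to time $t$. Since $Q_j(s,t)\ge\sum_f(q_f(t)-q_f(s))$, \eqref{eq:sandwich} gives
\[
\ln\frac{W_k(t)}{W_k(s)}\ge\Phi(t)-\Phi(s)-4\delta_k\qquad(s\le t).
\]
By \eqref{eq:cascade}, $V_k$ is the average over $w\in(0,1)$ of the strategies that hold $N_k$ until $\inf\{t\mid\chi_k(t)<w\}$ and hold $M_{k+1}$ afterwards. Before that time $D_k<2\delta_k$. A common lower bound on the growth of these strategies also bounds the growth of their average. Backward induction from $k_0$ therefore gives
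\[
\ln\frac{V_k(t)}{V_k(s)}\ge\Phi(t)-\Phi(s)-4\sum_{l\ge k}\delta_l\qquad(s\le t\le T).
\]
Take $k=1$ and $s=0$, exponentiate, and integrate over $b$.
\end{proof}

\section{Hidden loops}\label{sec:lower}

In this section we show what a convergent sequence of sampled functionals can be made to see. Throughout, $F_n$ is a real Borel function of $(x(t))_{t\in\pi_n}$, and
\[
\RV_n(x):=\sum_{0<t_i\le2}|x(t_{i+1})-x(t_i)|^2 .
\]
Let $(Z(u))_{u\in[0,1]}$ be a continuous martingale with values in a compact set $K\subset\OO$ and with deterministic $Z(0)$. Its filtration $(\mathcal G_u)$ satisfies the usual conditions. A \emph{clock} is a continuous non-decreasing family of stopping times $a(t)$, with $a=0$ on $[0,1]$ and $a=1$ on $[2,\infty)$. The law of $X^a:=Z\circ a$ belongs to $\PM^c(Z(0))$.

\subsection{Erasure schemes}

\begin{Lem}[Local uniformity]\label{lem:baire}
Suppose that $F_n(X^a)$ converges almost surely to a finite limit for every clock $a$. Let $\delta>0$. Then there are a clock $a$, an index $n_*$, and a finite set $S$ with $\{1,2\}\cup(\pi_{n_*}\cap[1,2])\subset S\subset[1,2]$, such that every clock $a'$ that agrees with $a$ on $S$ satisfies
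\begin{equation}\label{eq:baire}
\PP\Big(\sup_{n\ge n_*}|F_n(X^{a'})-F^*|>\delta\Big)\le\delta,\qquad F^*:=F_{n_*}(X^a).
\end{equation}
\end{Lem}

\begin{proof}
Suppose not. We construct clocks $a_l$, indices $n_l$ and increasing finite sets $S_l$, starting from any $a_1$ and $n_1$. Let $S_l$ contain $1$, $2$ and all points of $\pi_1,\dots,\pi_{n_l}$ in $[1,2]$. Take it so fine that, with probability at least $1-2^{-l}$, all increments of $a_l$ along $S_l$ are at most $2^{-l}$. Since the conclusion fails for $(a_l,n_l,S_l)$, there are $a_{l+1}$ agreeing with $a_l$ on $S_l$, and $n_{l+1}>n_l$, such that
\[
\PP\Big(\max_{n_l\le n\le n_{l+1}}|F_n-F_{n_l}|(X^{a_{l+1}})>\delta\Big)>\delta .
\]
All later clocks are monotone and agree with $a_l$ on $S_l$. By the Borel--Cantelli lemma, $a_l$ converges uniformly, almost surely, to a clock $a_\infty$. This clock agrees with $a_{l+1}$ on $S_{l+1}$, so it satisfies the last display for every $l$. Then $F_n(X^{a_\infty})$ does not converge almost surely, a contradiction.
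\end{proof}

Fix $a$, $n_*$ and $S=\{1=s_0<\dots<s_M=2\}$ as in the lemma. We call the intervals $[s_{m-1},s_m]$ \emph{cells}.

\begin{Def}[Erasure scheme]
A \emph{scheme} consists of stopping times $\sigma_0\le\dots\le\sigma_{MN}$ with $\sigma_{mN}=a(s_m)$ for all $m$, and a rule. \emph{Piece} $i$ is $Z$ on $[\sigma_{i-1},\sigma_i]$, and it belongs to cell $m$ if $(m-1)N<i\le mN$.

The pieces are appended to a list one at a time. After piece $i$ is appended, the rule deletes a final segment of the list. This segment may be empty, consists of pieces of the current cell, and is chosen in a $\mathcal G_{\sigma_i}$-measurable way.

Pieces that are never deleted \emph{survive}. A \emph{run} is a maximal block of consecutive deleted pieces in one cell. The scheme is \emph{closed} if the increments of $Z$ over each deleted segment sum to zero.
\end{Def}

A run is a union of deleted segments. So in a closed scheme every run has displacement zero.

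\begin{Lem}[Ranks]\label{lem:rank}
Let $R:=2^{MN}$. There are $\mathcal G_{\sigma_{i-1}}$-measurable ranks $r_i\in\{1,\dots,R-1\}$, and a random $J\in\{0,\dots,R-1\}$, such that piece $i$ survives if and only if $r_i\le J$.
\end{Lem}

\begin{proof}
Give each new piece the midpoint of two numbers. The first is the rank of the last piece on the list, or $0$ if the list is empty. The second is the least rank deleted so far, or $R$ if there is none. By induction, the ranks increase along the list and lie below all deleted ranks. Also, $r_i$ is a multiple of $2^{MN-i}$. Let $J$ be the largest surviving rank, or $0$ if nothing survives.
\end{proof}

For a benchmark $\theta$, let $\ell_i$ be its log It\^o wealth along piece $i$:
\[
\ell_i:=\int_{\sigma_{i-1}}^{\sigma_i}\phi(Z)\cdot dZ-\frac12\int_{\sigma_{i-1}}^{\sigma_i}\phi\phi'\,d[Z].
\]

\begin{Prop}[Hidden loops]\label{prop:hide}
In the setting of Lemma \ref{lem:baire}, the following hold.
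\begin{itemize}
\item[(i)] Suppose that under every law in $\PM^c(Z(0))$, $F_n$ converges almost surely to a limit that is at least $\ln\WW(\theta)(2)$. Then for every closed scheme,
\[
\PP\Big(F^*\ge\sum_{i\text{ survives}}\ell_i-2\delta\Big)\ge1-2\delta .
\]
\item[(ii)] Suppose that $F_n(X^{a'})\ge\gamma\RV_n(X^{a'})-C$ for all clocks $a'$ and all $n\ge n_0$, with constants $\gamma>0$, $C$ and $n_0$. For any scheme, let $\mathsf R$ be the sum of the squared displacements of its runs. Then $\PP(F^*\ge\gamma\mathsf R-C-\delta)\ge1-\delta$.
\end{itemize}
\end{Prop}

\begin{proof}
\emph{The clock.} Let $w_0>\dots>w_{R-1}$ be negative powers of $2$, chosen below. They will satisfy $4Nw_{j+1}<w_j$, and $4Nw_0$ will be less than the length of every cell.

Within a cell, measure time from its left end. Suppose that the previous piece of the cell ended at time $t$, with $t=0$ for the first piece. Give piece $i$ the \emph{slot} $[\tau_i,\tau_i+w_{r_i}]$, where $\tau_i$ is the least multiple of $w_{r_i}$ strictly greater than $t$. On this slot put
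\begin{equation}\label{eq:slot}
a'(s):=\min\{\sigma_i,\ \sigma_{i-1}+2(s-\tau_i)/w_{r_i}\},
\end{equation}
and keep $a'$ constant between slots. Each piece advances time by at most $2w_{r_i}$, so the slots fit in the first half of their cell. The slot of piece $i$ is known at $\sigma_{i-1}$. Hence $a'$ is a clock, and it agrees with $a$ on $S$.

Fix $j$. A slot of rank at most $j$ ends at a multiple $t$ of $w_j$. A block of pieces of rank greater than $j$ that follows it, or that opens the cell with $t=0$, lies in $(t,t+2Nw_{j+1}]$. This interval contains no multiple of $w_j$. So the slots of rank at most $j$ are the same as if the other pieces were absent. They depend only on the vector of ranks and on $w_0,\dots,w_j$.

\emph{Comparison models.} For each deterministic vector $r\in\{1,\dots,R-1\}^{MN}$, define a process $Y^{r,j}$ as follows. It starts at $Z(0)$. It performs the increments of the pieces with $r_i\le j$ in their slots, according to \eqref{eq:slot}, and omits the other pieces. It is stopped on leaving a fixed compact neighbourhood of $K$ in $\OO$.

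Before stopping, $Y^{r,j}$ is a continuous time change of the bounded martingale
\[
Z(0)+\sum_{i:\,r_i\le j}\big(Z(\cdot\wedge\sigma_i)-Z(\cdot\wedge\sigma_{i-1})\big).
\]
So its law belongs to $\PM^c(Z(0))$. It does not depend on $w_{j+1},\dots,w_{R-1}$.

\emph{Choice of scales.} We choose $w_0,m_0,w_1,m_1,\dots$ in this order. Given $w_0,\dots,w_j$, take $m_j\ge n_*$ so large that $\pi_{m_j}$ extends beyond $3$ and has mesh less than $w_j/2$ on $[0,3]$. In case (ii) require $m_j\geq n_0$. In case (i) require, for each of the finitely many $r$,
\begin{equation}\label{eq:choice}
\PP\big(F_{m_j}(Y^{r,j})<\ln\WW(\theta)(2,Y^{r,j})-\delta\big)\le\delta R^{-MN-1},
\end{equation}
which is possible by hypothesis. Then take $w_{j+1}$ so small that, in every cell and for every multiple $t$ of $w_j$, the interval $(t,t+2Nw_{j+1}]$ contains no point of $\pi_{m_j}$. By Lemma \ref{lem:rank}, every run now takes place between two consecutive points of $\pi_{m_J}$.

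\emph{Proof of (i).} Let $r$ be the realised vector of ranks. Runs have displacement zero. So $Y^{r,J}$ performs each surviving piece from the same position as $X^{a'}$, it is never stopped, and the two paths agree on $\pi_{m_J}$. By the locality of stochastic integrals, $\ln\WW(\theta)(2,Y^{r,J})$ is the sum of the surviving $\ell_i$. A union bound in \eqref{eq:choice} over all pairs $(r,j)$ shows that $F_{m_J}(X^{a'})$ is at least this sum minus $\delta$, with probability at least $1-\delta$. Now apply \eqref{eq:baire}.

\emph{Proof of (ii).} The clock is constant on the second half of each slot and of each cell. So a run that begins after $t$ is the only motion in $(t-w_J/2,t+w_J/2)$. Its displacement is therefore one increment of $X^{a'}$ along $\pi_{m_J}$, and different runs give different increments. Thus $\RV_{m_J}(X^{a'})\ge\mathsf R$. Apply \eqref{eq:baire} again.
\end{proof}

\subsection{Amplification}

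A \emph{walk} is a finite sequence of steps $\xi_iv_i$. The $\xi_i$ are independent fair signs, and each vector $v_i$, possibly zero, is a function of the earlier signs. Its \emph{cost} is $q:=\E\sum|v_i|^2$. Rules, runs and closedness are defined as before, with a single cell.

\begin{Lem}\label{lem:amp}
\begin{itemize}
\item[(i)] For a planar walk with a closed rule, let $\mathsf A$ be the sum of the signed areas of the deleted polygons. Then $\E\mathsf A/q$ can be arbitrarily large.
\item[(ii)] For a real walk with a rule, let $\mathsf R$ be the sum of the squared displacements of the runs. Then $\E\mathsf R/q$ can be arbitrarily large.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Suppose that the supremum $\alpha^*\ge0$ is finite, and take a walk with ratio $\alpha$. Follow it by an independent copy turned through a right angle, and rescale. We may thus assume that its displacement has covariance $I$, so that $q=2$ and $\E\mathsf A=2\alpha$.

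Concatenate $n$ independent copies, scaled by $n^{-1/2}$. The deleted area $\mathsf A_n$ tends to $2\alpha$ in $L^1$. Let $S_i$ be the successive positions and $S$ the endpoint, and put $\mathcal A_n:=\frac12\sum S_{i-1}\wedge(S_i-S_{i-1})$. We use Donsker's theorem, and the fact that martingales bounded in $L^2$ that converge in law do so jointly with their iterated integrals \cite{KP}. They show that $(S,\mathcal A_n)$ converges in law to planar Brownian motion at time $1$ together with its L\'evy area. Given the endpoint, that area has a density with unbounded support. So the probability of
\[
E:=\{|S|<1,\ \mathcal A_n>4\alpha^*+2\}
\]
tends to a number $p>0$ that depends only on $\alpha^*$.

On $E$, add one more step $\pm S$. If it returns the walk to the origin, delete the whole list. The total deleted area is then $\mathcal A_n$. As $n\to\infty$, the new cost is at most $2+p+o(1)$, and the new expected area is at least
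\[
2\alpha+\tfrac p2(4\alpha^*+2-2\alpha)+o(1)\ge2\alpha+p(\alpha^*+1)+o(1).
\]
Letting $\alpha\uparrow\alpha^*$ gives $\alpha^*\ge\alpha^*+p/(2+p)$, which is absurd.

(ii) Suppose again that the supremum $\alpha^*$ is finite, and take a walk with $q=1$ and ratio $\alpha$. Concatenate $n$ copies, scaled by $n^{-1/2}$ and separated by surviving null steps. Then $\mathsf R\to\alpha$ in $L^1$, and the endpoint $S$ is asymptotically standard normal. If $S^2>\alpha^*+1$, delete the whole list at the last step, which makes $\mathsf R=S^2$. The cost is unchanged. The new ratio is at least $\alpha+p+o(1)$, where $p>0$ depends only on $\alpha^*$. This is again absurd.
\end{proof}

We next place amplified walks inside one martingale. A step $\xi v$ is performed as $v\beta$, where $\beta$ is an independent Brownian motion stopped at $\pm1$ and time-changed to a finite interval. Let $\rho_0>0$, and for each $k$ let a walk of cost $1$ with ratio at least $32^k$ be given.

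\emph{Stage $k$} consists of $p_k$ independent copies of this walk, scaled by $\rho_k$ with $p_k\rho_k^2=16^{-k}$, and separated by surviving null steps. We take $p_k$ so large that each copy has diameter at most $2^{-k}\rho_0$. If the displacement within the stage exceeds $2^{-k}\rho_0$ at the end of a copy, the remaining steps of the stage are made null and nothing more is deleted. By Doob's inequality, the probability of this tends to $0$ as $k\to\infty$. We run the stages one after another on deterministic subintervals of $[0,1]$. They form a continuous martingale that stays within $2\rho_0$ of its starting point.

Each stage defines a scheme. Suppose that its steps occupy $[u_0,u_1],\dots,[u_{L-1},u_L]$. In cell $m$, cut $Z$ at the times $(u_l\vee a(s_{m-1}))\wedge a(s_m)$. Apply the rule of the stage after step $l$, provided that $a(s_{m-1})\le u_0$ and $u_l\le a(s_m)$. If no $a(s_m)$ lies in $(u_0,u_L)$, this scheme deletes exactly what the rule of the stage deletes. The stages are disjoint and $S$ is finite, so the probability of this event tends to $1$ as $k\to\infty$.

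\begin{Prop}[Hidden area]\label{prop:area}
Suppose that $\theta$ is not generated, and let $y\in\OO$. There is no sequence $F_n$ that converges almost surely, under every law in $\PM^c(y)$, to a finite limit that is at least $\ln\WW(\theta)(2)$.
\end{Prop}

\begin{proof}
Since $\OO$ is convex and $\phi$ is not a gradient, $\phi$ has non-zero curl at some point $z$. After relabelling, $\omega:=\partial_1\phi_2-\partial_2\phi_1\le-\omega_0<0$ on a closed ball in $\OO$ of radius $2\rho_0$ around $z$. Let $Z$ start at $y$ and move along a segment with endpoint $z$, which it reaches with probability $p>0$. On that event it performs the stages in the first two coordinates, using the walks of Lemma \ref{lem:amp}(i). Otherwise it stays at the other endpoint.

Along one step, It\^o's formula shows that $\ell_i$ equals the line integral of $\phi$ over the step, up to a constant times the quadratic variation of the step. The quadratic variation of stage $k$ has mean at most $16^{-k}$, so these errors vanish in probability.

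For a copy started at $z'$, Taylor's formula shows that the integral of $\phi$ around its deleted polygons is $\rho_k^2(\omega(z')\mathsf A+o(1))$. Here $\mathsf A$ is the deleted area before scaling, and the error is uniform as $p_k\to\infty$ with $k$ fixed. The main term has conditional mean at most $-\omega_032^k\rho_k^2$. The centred main terms have total variance $O(p_k\rho_k^4)$, which vanishes as $p_k\to\infty$. So we can choose the $p_k$ such that, on the event that $z$ is reached, the deleted $\ell_i$ of stage $k$ sum to at most $-\omega_02^k+1$, outside a set of probability tending to $0$.

The sum of all the $\ell_i$ is a fixed finite random variable. Hence, on that event, the sum of the surviving $\ell_i$ tends to $+\infty$ in probability. For $2\delta<p$ this contradicts Proposition \ref{prop:hide}(i), because $F^*$ is finite and does not depend on the scheme.
\end{proof}

\begin{Prop}[Hidden variance]\label{prop:rv}
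Let $I\subset\OO$ be a non-degenerate segment with midpoint $z$, and let $\gamma>0$. Suppose that for all large $n$, $F_n\ge\gamma\RV_n-C$ on all continuous $I$-valued paths that equal $z$ on $[0,1]$. Then under some law in $\PM^c(z)$, $F_n$ fails to converge almost surely to a finite limit.
\end{Prop}

\begin{proof}
Suppose otherwise. Let $Z$ perform the stages along $I$, using the walks of Lemma \ref{lem:amp}(ii). If $p_k$ is large, the law of large numbers gives $\mathsf R\ge2^{k-1}$ for the scheme of stage $k$, with probability tending to $1$. This contradicts Proposition \ref{prop:hide}(ii).
\end{proof}

\begin{Rem}
With $F_n=\RV_n$ we recover the phenomenon of Monroe \cite{IM} for an arbitrary $\pi$. The paths with quadratic variation along $\pi$ never carry all of $\PM^c(z)$.
\end{Rem}

\section{Optimal tracking}

We now combine the two preceding sections. We treat continuous models first, then models with jumps, and finally Cover's portfolio.

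\subsection{Continuous models}

For a generator $G$, let $\U(G)$ be the set of finite concave functions $u\ge G$ on $\OO$ with $\nabla^2u+2u\Gamma_G\preceq0$ in the sense of distributions. Put $G^\sharp:=\inf\U(G)$, with $G^\sharp:=\infty$ if $\U(G)$ is empty.

\begin{Thm}[The exact error]\label{thm:main}
Let $\theta:\OO\to\Delta_d$ be $C^1$, let $y\in\OO$, and let $\pi$ be arbitrary. If $\theta$ is not generated, then $\kappa^c(\theta,y)=\infty$. If $\theta$ is generated by $G$, then
\[
\kappa^c(\theta,y)=\ln\frac{G^\sharp(y)}{G(y)} .
\]
In particular, $\kappa^c(\theta,\cdot)\equiv0$ if and only if $\theta$ is generated by a concave function.
\end{Thm}

\begin{proof}
\emph{Upper bound.} Let $u\in\U(G)$. Apply Theorem \ref{thm:upper} to the single pair $(u,\Gamma_G)$. Since $u\ge G$, formula \eqref{eq:master} gives $W(\eta)\ge e^{-\varepsilon}(G(y)/u(y))\WW(\theta)$. Hence $\kappa^c(\theta,y)\le\ln(G^\sharp(y)/G(y))$.

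\emph{Lower bound.} Suppose that $\eta$ satisfies \eqref{eq:track} on $\PM^c(y)$ with a finite $\kappa$. Put $F_n:=\kappa+\ln W^n(\eta)(2,\cdot)$. This sequence satisfies the hypothesis of Proposition \ref{prop:hide}(i). By Proposition \ref{prop:area}, $\theta$ is generated by some $G$. Moreover, \eqref{eq:prod} is a bounded martingale transform, so
\begin{equation}\label{eq:budget}
\E\exp F_n(X^a)=e^\kappa\quad\text{for all }n\text{ and all clocks }a.
\end{equation}

A \emph{programme} consists of finitely many rounds. In each round we choose a segment of $\OO$ through the current point, and we mark the round as \emph{shown} or \emph{hidden}. These choices may depend on the endpoints reached in earlier rounds. We then run an independent Brownian motion along the segment until it reaches an endpoint. After a time change, a programme is a martingale $Z$ on $[0,1]$ whose rounds occupy deterministic intervals. Define
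\[
v(z):=\sup\ \E\Big[G(Z(1))\exp\int_{\text{shown}}\Gamma_G\,d[Z]\Big],
\]
where the supremum is over programmes started at $z$. We show that $v(y)\le e^\kappa G(y)$, and then that $v\in\U(G)$. Together these give $\kappa\ge\ln(G^\sharp(y)/G(y))$.

Fix a programme started at $y$, fix $\delta>0$, and apply Lemma \ref{lem:baire}. Let $h>0$. Consider each intersection of a round with an interval $[a(s_{m-1}),a(s_m)]$. Cut it at the successive times at which $Z$ has moved a distance $h$ from the previous cut, and call the pieces so completed \emph{moves}. Use a fixed large number of pieces, the last of which takes any remainder. By enlarging this number, we make the last piece trivial with probability as close to $1$ as we wish.

In a hidden round, whenever a move is opposite to the preceding move on the list, and both belong to the same intersection, delete both. This scheme is closed. The surviving moves of such an intersection all point the same way, so there are $O(1/h)$ of them. The number of intersections does not depend on $h$.

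Let $q_i$ be the quadratic variation of a move, or of the incomplete move that ends an intersection. On such a piece $Z$ stays within $h$ of its starting point. The BDG inequality gives $\E q_i^2\le Ch^2\E q_i$, and hence $\E\sum q_i^2=O(h^2)$. By the Cauchy--Schwarz inequality, the surviving quadratic variation in hidden rounds is $O(\sqrt h)$ in probability.

By \eqref{eq:master}, $\ell_i$ is the increment of $\ln G(Z)+\int\Gamma_G\,d[Z]$ over piece $i$. The increments of $\ln G(Z)$ cancel over each deleted pair. So as $h\downarrow0$,
\[
\sum_{i\text{ survives}}\ell_i\ \longrightarrow\ L:=\ln\frac{G(Z(1))}{G(y)}+\int_{\text{shown}}\Gamma_G\,d[Z]\quad\text{in probability.}
\]
By Proposition \ref{prop:hide}(i), $F^*\ge L-3\delta$ on an event $A_\delta$ of probability at least $1-3\delta$. Then \eqref{eq:budget} gives $e^\kappa\ge e^{-3\delta}\E[e^L;A_\delta]$. The variable $L$ does not depend on $\delta$. Letting $\delta\downarrow0$ yields $e^\kappa\ge\E e^L$, and so $v(y)\le e^\kappa G(y)$.

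The empty programme gives $v\ge G$. Now take one round, followed by nearly optimal programmes from its two endpoints. If the first round is hidden, this shows that $v$ is concave. Since $v$ is positive and is finite at $y$, it is finite and continuous on $\OO$.

Next let the first round be shown, on the segment from $z-hw$ to $z+hw$, where $w$ is a unit vector. Its Brownian duration has mean $h^2$ and is independent of the side of exit. Using $e^s\ge1+s$, we obtain
\[
v(z)\ge\tfrac12\big(v(z+hw)+v(z-hw)\big)\big(1+h^2w'\Gamma_G(z)w-o(h^2)\big),
\]
locally uniformly in $z$. Integrate against a non-negative test function, divide by $h^2$, and let $h\downarrow0$. This gives $w'(\nabla^2v+2v\Gamma_G)w\le0$ in the sense of distributions. Hence $v\in\U(G)$.

Finally, if $G$ is concave then $G\in\U(G)$ and $G^\sharp=G$. Conversely, if $G^\sharp=G$ then $G$ is an infimum of concave functions.
\end{proof}

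\begin{Rem}
The lower bound uses only the almost sure convergence of the products \eqref{eq:prod} at one time. It therefore applies to any theory in which long-only wealth is a limit of discretely traded wealth along fixed partitions. The upper bound holds for all continuous semimartingales started at $y$. So enlarging $\PM^c(y)$ to that class does not change the error.
\end{Rem}

\begin{Eg}[Diversity weighting]
For $p>0$ let $G(x):=(1+\sum x_i^p)^{1/p}$, so that $\theta_i=x_i^p/(1+\sum x_l^p)$. If $p\le1$, then $G$ is concave and the error is $0$. If $p>1$, then $G$ is convex and $\Gamma_G\preceq0$. So $G^\sharp$ is the least concave majorant of $G$, which is $1+\sum x_i$. Thus
\[
\kappa^c(\theta,y)=\ln\Big(1+\sum y_i\Big)-\frac1p\ln\Big(1+\sum y_i^p\Big).
\]
\end{Eg}

\begin{Eg}[A generated benchmark with infinite error]
Let $d=1$, $\xi:=\ln x$ and $\theta:=\frac12+\frac14\sin4\xi$. If $u\in\U(G)$, then $w:=e^{-\xi/2}u$ is a positive solution of
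\[
w_{\xi\xi}+qw\le0,\qquad q:=\big(\theta(1-\theta)-\cos4\xi\big)^+-\tfrac14 .
\]
Testing with $\psi^2/w$ gives $\int q\psi^2\le\int\psi_\xi^2$ for all test functions $\psi$. But $q$ is periodic with mean at least $1/\pi-1/4>0$, where $\pi$ here denotes the number. So the inequality fails for slowly varying $\psi$, and $\kappa^c\equiv\infty$.
\end{Eg}

\subsection{Models with jumps}

Let $\overline G$ be the least concave majorant of $G$. It is finite, because $\theta\in\Delta_d$ implies $G(x)\le G(y)\max\{1,\max_ix_i/y_i\}$.

\begin{Thm}[The exact error with jumps]\label{thm:jump}
Let $\theta:\OO\to\Delta_d$ be $C^1$, let $y\in\OO$, and let $\pi$ be arbitrary. If $\theta$ is generated by a convex $G$, then
\[
\kappa^j(\theta,y)=\ln\frac{\overline G(y)}{G(y)},
\]
and a buy-and-hold allocation attains this error. In every other case $\kappa^j(\theta,y)=\infty$.
\end{Thm}

\begin{proof}
Clearly $\kappa^j\ge\kappa^c$. So we may assume that $\theta$ is generated by some $G$.

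Suppose that $G$ is convex. Then $G^\sharp=\overline G$, which gives the lower bound. Let $A$ be an affine majorant of $\overline G$ with $A(y)=\overline G(y)$. Its coefficients are non-negative, so $A(x(t))/A(y)$ is a buy-and-hold wealth on all of $D$. By It\^o's formula and convexity, $\WW(\theta)(t)\le G(x(t))/G(y)\le A(x(t))/G(y)$. This gives the upper bound.

Suppose that $G$ is not convex. Then its second derivative is strictly negative along some segment $I\subset\OO$, with midpoint $z$. Hence there is $\gamma>0$ such that
\begin{equation}\label{eq:gain}
\ln\big(1+\phi(p)\cdot(p'-p)\big)\ge\ln\frac{G(p')}{G(p)}+\gamma|p'-p|^2\qquad(p,p'\in I).
\end{equation}
Assume that $\eta$ satisfies \eqref{eq:track} on $\PM^j(y)$ with a finite $\kappa$. Every step path from $y$ is an atom of some law in $\PM^j(y)$: offset each jump by the possibility of a small opposite jump, after which the path stops. So every such path lies in the domain and satisfies \eqref{eq:track}.

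For a path $x$ from $z$, let $x^*$ equal $y$ on $[0,\frac12)$ and $x$ afterwards. Put $F_n(x):=\ln W^n(\eta)(2,x^*)$. Let $x$ have a law in $\PM^c(z)$ and be constant on $[0,1]$. Then the law of $x^*$ is absolutely continuous with respect to a law in $\PM^j(y)$, so $F_n$ converges almost surely. The proof of Proposition \ref{prop:rv} uses only laws of this kind. On the other hand, \eqref{eq:track} on step paths and \eqref{eq:gain} give $F_n\ge\gamma\RV_n-C$ on the paths considered there, for all large $n$. This contradicts that proposition.
\end{proof}

\subsection{Cover's theorem}

Let $(G^b)_{b\in\B}$ be positive concave functions on $\OO$, indexed by a compact metric space. Assume that $b\mapsto G^b$ is continuous in $C^2_{\rm loc}$. Let $\theta^b$ be the benchmarks they generate. For a probability measure $\mu$ on $\B$, the universal portfolio has It\^o wealth
\[
\widehat\WW:=\int_\B\WW(\theta^b)\,\mu(db).
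\]
Cover's original portfolio corresponds to $\B=\Delta_d$, $G^b=\prod x_i^{b_i}$ and uniform $\mu$.

\begin{Cor}[Cover's theorem in all models]\label{cor:cover}
\begin{itemize}
\item[(i)] For each $\varepsilon>0$ there is an allocation $\eta$, on a generic domain, such that $W(\eta)\ge e^{-\varepsilon}\widehat\WW$ at all times, almost surely in every continuous $\OO$-valued semimartingale model. It is self-financing along every $\pi$, and its holdings have locally finite variation.
\item[(ii)] For Cover's original portfolio, and for any $\pi$ and $y$, no self-financing allocation on a generic domain carrying $\PM^j(y)$ satisfies $W(\eta)\ge e^{-\kappa}\widehat\WW$ under all of $\PM^j(y)$ with a finite $\kappa$.
\end{itemize}
\end{Cor}

\begin{proof}
For (i), apply Theorem \ref{thm:upper} with $u^b=G^b$ and $\Gamma^b=\Gamma_{G^b}$. For (ii), take a short segment $I$ with midpoint $y$ in the first coordinate direction. Inequality \eqref{eq:gain} holds on $I$, with one $\gamma$, for all $b$ with $b_1\in[\frac14,\frac34]$. These $b$ have positive measure. So $\ln\widehat\WW(2,x^n)\ge\gamma\RV_n(x)-C$ for $I$-valued paths, and the proof of Theorem \ref{thm:jump} applies.
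\end{proof}

\begin{Eg}[Best convex combination]
Let $\theta^{(1)},\dots,\theta^{(m)}$ be generated by concave $C^2$ functions $G_1,\dots,G_m$. Constant weights and buy-and-hold sector indices are examples. For $b\in\Delta_m$, the allocation $\theta^b:=\sum b_k\theta^{(k)}$ is generated by the concave function $\prod G_k^{b_k}$. Let $\mu$ be uniform, and take $\eta$ from Corollary \ref{cor:cover}(i).

In a continuous model, $\ln\WW(\theta^b)(t)$ is quadratic in $b$. Its Hessian is $-\Sigma_t$, where $\Sigma_t$ is the covariation matrix of the processes $\ln\WW(\theta^{(k)})$. Let $\lambda_t$ be the largest eigenvalue of $\Sigma_t$, and suppose that there is an interior maximiser $b^*$ at time $t$. The set $(1-s)b^*+s\Delta_m$ has measure $s^m$, and on it the log wealth is within $s^2\lambda_t$ of its maximum. Taking $s=(1+\lambda_t)^{-1/2}$ gives
\[
\ln\frac{\max_b\WW(\theta^b)(t)}{W(\eta)(t,x)}\le\frac m2\ln(1+\lambda_t)+1+\varepsilon .
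\]
When $\lambda_t$ grows at most polynomially, this is the $O(\ln t)$ error of \cite{TC,FJ,Chiu}. It is now obtained by one allocation in every continuous semimartingale model, along every sequence of partitions.
\end{Eg}

\begin{Rem}
The segment in the proof of Corollary \ref{cor:cover}(ii) can be arbitrarily short. So the impossibility persists if relative jumps are bounded as in \cite[\S5.2]{Chiu}. A bound on jump sizes therefore cannot replace the quadratic variation hypothesis made there.
\end{Rem}

\end{document}
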